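# Limits of estimation for the degrees of freedom and the noise variance in the extended t-process regression model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax lower bounds are established for the two parameters shared by all curves in the extended t-process regression model. The $m$ curves are observed on one fixed design. Each has its own kernel hyper-parameters, which range over a bounded box that includes zero amplitude. If the design points are distinct, the optimal rate for the degrees of freedom $\nu$ is exactly $m^{-1/2}(\log m)^{\nu}$. For almost every design, no estimator of the noise variance attains any polynomial rate uniformly. For six or more equally spaced values of one covariate, its optimal rate is $m^{-1/4+o(1)}$.

*Keywords:* Functional data; Incidental parameters; Minimax lower bound; Squared exponential kernel

## 1. Introduction

Suppose that $m$ curves are recorded at the same covariate values $x_1,\dots,x_n\in\mathbb R^p$,
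$$
y_{ij}=f_i(x_j)+\varepsilon_{ij},\qquad j=1,\dots,n,\quad i=1,\dots,m. \tag{1.1}
$$
Gaussian process regression (GPR) takes $f_i$ and the errors to be Gaussian. The extended t-process regression (eTPR) model of Wang et al. (2017) multiplies both by a random scale. Each curve has its own kernel hyper-parameters $\beta_i$, while the noise variance $\sigma^2$ and the degrees of freedom (DF) $\nu$ are common. Since maximum likelihood tends to over-estimate $\nu$, Wang et al. (2018) proposed a maximum a posteriori (MAP) estimator and reported substantial numerical gains. We ask how well any method can estimate $\nu$ and $\sigma^2$.

Root-$m$ inference on the DF is available for multivariate $t$ vectors with a common scatter matrix (Ley and Neven, 2013), and Ng et al. (2026) compare likelihood adjustments for nuisance parameters in $t$ regression. For one densely observed Gaussian curve with a squared exponential kernel, Qaqish et al. (2026) obtained the minimax rates of all parameters, including the rate $n^{-1/2}$ for the noise variance.

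These results do not cover (1.1), where the $\beta_i$ are incidental parameters in the sense of Neyman and Scott (1948). Incidental parameters can make the information vanish (Chamberlain, 2010; see also Bonhomme, 2012). Slow rates are known for Weibull mixtures (Ishwaran, 1996) and for the noise level in nonparametric deconvolution (Butucea and Matias, 2005). We know of no minimax rates for the eTPR model.

This paper fixes the design, lets $m\to\infty$, and lets the $\beta_i$ range over a bounded box that includes zero amplitude. The findings are as follows.

(a) For every design with distinct points, the minimax rate for $\nu$ is $m^{-1/2}(\log m)^\nu$. An estimator using one observation per curve attains it.

(b) The rate for $\sigma^2$ depends on arithmetic relations among the squared distances between design points. For almost every design it is slower than every power of $m$, although $\sigma^2$ is uniformly consistently estimable once $n\ge(4p+3)(4p+4)$. No design with distinct points allows a rate faster than $m^{-1/4}$. When $p=1$, six equally spaced points attain this exponent, because $3^2+4^2=5^2$.

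(c) For almost every design, neither parameter can be estimated uniformly at rate $m^{-1/2}$, even if the amplitudes are bounded away from zero.

Section 2 gives the model, the estimators and the theorems. Section 3 compares several designs, and Section 4 concludes. The proofs are in the Supplementary Material after the references.

## 2. Methodology

### 2.1. eTPR model

Let $X=(x_1,\dots,x_n)$, $n\ge2$. In hierarchical form, the model is
$$
y_i\mid r_i\overset{ind}{\sim}N(0,r_i\Sigma_i),\qquad r_i\overset{ind}{\sim}IG(\nu,\nu-1),\qquad \Sigma_i=\sigma^2I+K(\beta_i). \tag{2.1}
$$
GPR is the case $r_i\equiv1$. For $\beta=(v,w_1,\dots,w_p,a_1,\dots,a_p)$, the kernel of Wang et al. (2018) gives
$$
K(\beta)_{jl}=v\exp\Big\{-\frac12\sum_{q=1}^pw_q(x_{jq}-x_{lq})^2\Big\}+\sum_{q=1}^pa_qx_{jq}x_{lq}. \tag{2.2}
$$
The parameter space is
$$
\nu\in[\nu_-,\nu_+],\qquad \sigma^2\in[\sigma^2_-,\sigma^2_+],\qquad \beta_i\in\mathcal B=[0,v_+]\times[w_-,w_+]^p\times[0,a_+]^p. \tag{2.3}
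$$
The bounds are finite and known, with $1<\nu_-<\nu_+$, $0<\sigma_-^2<\sigma_+^2$, $v_+>0$, $0\le w_-<w_+$ and $a_+\ge0$. All $O_p$ and $o_p$ statements are uniform over (2.3).

It is necessary to let $m$ grow, as Zellner (1976) and Wang et al. (2017) observed for a single curve. Changing $\nu$, or multiplying $\sigma^2$ and all $v_i,a_{iq}$ by one constant, amounts to changing only the law of $(r_1,\dots,r_m)$. For fixed $m$, the total variation distance between the two data laws therefore stays bounded away from one as $n\to\infty$. In particular, the consistency of $\hat\beta_i$ stated in Theorem 1(i) of Wang et al. (2018) cannot hold with $m$ fixed and $\sigma^2$ unknown.

### 2.2. Estimation procedure

We estimate $\nu$ from the tail of $y_{i1}$. The construction combines kernel estimation of a tail index (Csörgő et al., 1985) with a band-limited kernel (Davis, 1975).

Choose an even real Schwartz function $\varphi$ whose Fourier transform $\hat\varphi$ is supported in $\{1\le|\xi|\le2\}$, such that
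$$
\varphi(s)=O(|s|^{2\nu_+})\ \text{ as } s\to0,\qquad \int_0^\infty\varphi(s)\log s\,ds=1.
$$
It suffices to impose $\int\xi^{2j}\hat\varphi=0$ for integers $0\le j\le\nu_+$ and $\int|\xi|^{-1}\hat\varphi=-4$, and these conditions are linearly independent. Fix $\epsilon_0>0$ such that $\int_0^\infty s^{2u}\varphi(s)\log s\,ds\ge1/2$ for $|u|\le2\epsilon_0$.

Let $U_i=1/|y_{i1}|$ and $d=A\log m$, where $A$ is a sufficiently large constant depending on $X$ and (2.3). Put $Z(t)=\#\{i:U_i\le t\}$. The pilot estimator $\tilde\nu$ is $\log_4\{Z(2/d)/Z(1/d)\}$ truncated to $[\nu_-,\nu_+]$, with $\tilde\nu=\nu_+$ if $Z(1/d)=0$. Define
$$
T(\alpha)=\frac1m\sum_{i=1}^m(dU_i)^{1-2\alpha}\varphi(dU_i),\qquad 
\hat\nu\in\operatorname*{arg\,min}_{\alpha\in[\nu_-,\nu_+],\ |\alpha-\tilde\nu|\le\epsilon_0}|T(\alpha)|. \tag{2.4}
$$

To estimate $\sigma^2$, suppose that the design contains the six points
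$$
(s_0+j)\xi,\qquad j=0,\dots,5, \tag{2.5}
$$
for some $s_0\in\mathbb R$ and nonzero $\xi\in\mathbb R^p$. For $p=1$, any six equally spaced points have this form. On these points,
$$
(\Sigma_i)_{jl}=c_{i,|j-l|}+\tilde a_i(s_0+j)(s_0+l),
$$
where $\tilde a_i=\sum_qa_{iq}\xi_q^2$, $c_{i0}=\sigma^2+v_i$, and $c_{ik}=v_i\rho_i^{k^2}$ for $k\ge1$, with $\rho_i=\exp(-\sum_qw_{iq}\xi_q^2/2)$. Hence, whatever $\beta_i$ is,
$$
c_{i0}c_{i5}-c_{i3}c_{i4}=\sigma^2c_{i5}. \tag{2.6}
$$
Lemma 5 constructs estimators $\hat c_0$, $\hat c_5$ and $\hat Q$ of the averages over $i$ of $c_{i0}$, $c_{i5}$ and the left side of (2.6). Set
$$
\hat\sigma^2=\begin{cases}\hat Q/\hat c_5,&\hat c_5\ge m^{-1/4},\\ \hat c_0,&\text{otherwise.}\end{cases} \tag{2.7}
$$

### 2.3. Lower bounds and convergence rates

Fix $\nu_0\in(\nu_-,\nu_+)$ and $\sigma_0^2\in(\sigma^2_-,\sigma^2_+)$. Let $\tau$ stand for $\nu$ or $\sigma^2$, and let $\tau_0$ be its fixed value. We call $\delta_m$ a *lower bound for $\tau$* if, for all large $m$,
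$$
\inf_{\hat\tau}\ \max_{\tau\in\{\tau_0,\tau_0+\delta_m\}}\ \sup_{\beta_1,\dots,\beta_m\in\mathcal B}P\big(|\hat\tau-\tau|\ge\delta_m/2\big)\ge\frac14. \tag{2.8}
$$
Here the other common parameter is known and equals its fixed value. The infimum is over all estimators, so it includes MAP estimators under any prior.

**Theorem 1.** *Consider model (2.1)–(2.3).*

*(i) If the design points are distinct, then $c\,m^{-1/2}(\log m)^{\nu_0}$ is a lower bound for $\nu$, for some $c>0$.*

*(ii) For every design, the estimator (2.4) satisfies $\hat\nu-\nu=O_p\{m^{-1/2}(\log m)^\nu\}$.*

For comparison, under nonparametric second-order tail conditions the best rate for a tail index is polynomially slower than $m^{-1/2}$ (Hall and Welsh, 1984).

There are $N=n(n-1)/2$ pairs $e=\{j,l\}$ of distinct indices. Put $\lambda_e=|x_j-x_l|^2/2$. The *order* of the design is the least $k$ for which a sum of $k$ of the $\lambda_e$ equals a sum of fewer than $k$ of them. Repetitions are allowed, and the empty sum is zero. If there is no such $k$, the order is infinite. The order is one exactly when a design point is repeated.

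**Theorem 2.** *Consider model (2.1)–(2.3), or its GPR version.*

*(i) If the design has order at least $k$, where $k\ge2$, then $c\,m^{-1/(2k)}$ is a lower bound for $\sigma^2$, for some $c>0$. In particular, $c\,m^{-1/4}$ is a lower bound whenever the design points are distinct.*

*(ii) Lebesgue almost every $X\in\mathbb R^{np}$ has infinite order, and has a constant $C$ for which*
$$
\exp\big\{-C(\log m)^{N/(N+1)}(\log\log m)^{1/(N+1)}\big\}=m^{-o(1)}
$$
*is a lower bound for $\sigma^2$.*

The next theorem shows that distinctness is needed and that the exponent $1/4$ is sharp. It also shows that, for large $n$, Theorem 2(ii) is not caused by a failure of identifiability.

**Theorem 3.** *Consider model (2.1)–(2.3).*

*(i) If a design point is repeated, then $\nu$ and $\sigma^2$ can be estimated with error $O_p(m^{-1/2})$, and this rate is optimal.*

*(ii) If the design contains the points (2.5), then the estimator (2.7) satisfies $\hat\sigma^2-\sigma^2=O_p(m^{-1/4+\epsilon})$ for every $\epsilon>0$.*

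*(iii) If $n\ge(4p+3)(4p+4)$, then for almost every design there is an estimator of $\sigma^2$ with error $o_p(1)$.*

The lower bounds above use curves whose amplitude $v_i$ is zero or small. Excluding such curves does not restore the parametric rate.

**Theorem 4.** *In model (2.1)–(2.3), replace $[0,v_+]$ by $[v_-,v_+]$, where $0<v_-<v_+$. If the design has infinite order, then for every constant $C>0$ the sequence $Cm^{-1/2}$ is a lower bound for $\nu$ and for $\sigma^2$.*

## 3. Examples

Table 1 applies the theorems with one covariate. The orders of the equally spaced designs come from the relations $9+16=25$, $1+4+4=9$ and $1+1+1+1=4$.

**Table 1.** Rates for $\sigma^2$ under (2.1)–(2.3) with $p=1$. The optimal rate for $\nu$ is $m^{-1/2}$ in the first row and $m^{-1/2}(\log m)^\nu$ in the others.

| Design | Order | Lower bound | Upper bound |
|---|---|---|---|
| A repeated point | 1 | $m^{-1/2}$ | $m^{-1/2}$ |
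| Equally spaced, $n\ge6$ | 2 | $m^{-1/4}$ | $m^{-1/4+\epsilon}$ |
| Equally spaced, $n=4,5$ | 3 | $m^{-1/6}$ | not studied |
| Equally spaced, $n=3$ | 4 | $m^{-1/8}$ | not studied |
| Almost every design | $\infty$ | $m^{-o(1)}$ | $o(1)$ if $n\ge56$ |

The optimal exponent is thus discontinuous in the design. Take an equally spaced grid with $n\ge6$, and perturb it once by an arbitrarily small random vector with a density. With probability one, the exponent for $\sigma^2$ falls from $1/4$ to $0$.

An explicit design of infinite order is $x_j=\vartheta^{2^j}$, with $\vartheta\in(0,1)$ transcendental. The power $\vartheta^{2^j+2^l}$ occurs in $(x_j-x_l)^2$ and in no other squared distance, so the $\lambda_e$ are rationally independent.

## 4. Conclusions

With curve-specific kernels in the box (2.3) and a fixed common design without repeated points, no prior can improve the worst-case rate for the DF beyond $m^{-1/2}(\log m)^\nu$. The noise variance is much harder to estimate, and its rate depends on the arithmetic of the design. One repeated measurement per curve, with conditionally independent errors as in (2.1), removes both difficulties.

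The results are asymptotic, and their constants depend on the design. We have not determined the exact sub-polynomial rate in Theorem 2(ii), or whether the MAP estimator attains any of the bounds. Designs that vary with the curve or grow with $m$ are also left open.

---

# Supplementary Material

Positive constants $c,C$ may change from line to line. They may depend on the design, the bounds in (2.3) and $(\nu_0,\sigma_0^2)$. Notation introduced within a proof is local to it, and matrix norms are operator norms.

Write $J=[w_-,w_+]$, and let
$$
R(w)=\big(e^{-w|x_j-x_l|^2/2}\big)_{j,l},\qquad R^\circ(w)=R(w)-I.
$$
The lower bounds use only $\beta=(v,w,\dots,w,0,\dots,0)$, for which $K(\beta)=vR(w)$. Put $\theta=(v,w)\in\Theta$, where $\Theta=[0,v_+]\times J$, except that $\Theta=[v_-,v_+]\times J$ in Theorem 4. Let $q_{\tau,\theta}$ be the density of one curve. As a function of $y$ and $\Sigma$, this density is proportional to
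$$
(\det\Sigma)^{-1/2}\big\{1+y^\top\Sigma^{-1}y/(2\nu-2)\big\}^{-\nu-n/2}.
$$

**Lemma 1.** *Let $G_0,G_1$ be probability measures on $\Theta$, and put $p_0=\int q_{\tau_0,\theta}\,dG_0$ and $p_1=\int q_{\tau_0+\delta,\theta}\,dG_1$. If $\chi^2:=\int(p_1-p_0)^2/p_0\le1/(2m)$, then (2.8) holds with $\delta_m=\delta$.*

*Proof.* Draw $\theta_1,\dots,\theta_m$ independently from $G_0$ or from $G_1$. The total variation distance between the two data laws is at most $\frac12\{(1+\chi^2)^m-1\}^{1/2}\le\frac12$. Every test therefore has an error probability of at least $1/4$ under one of them. Apply this to the test $\hat\tau\ge\tau_0+\delta/2$, and bound the average over the $\theta_i$ by the supremum. ∎

Fix $\theta_0\in\Theta$ and put
$$
q_0=q_{\tau_0,\theta_0},\qquad f_\theta=q_{\tau_0,\theta}/q_0,\qquad S=\partial_\tau\log q_{\tau,\theta_0}\big|_{\tau=\tau_0}.
$$
Let $E_0$ and $\|\cdot\|_0$ denote the expectation and the $L^2$ norm under $q_0$.

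**Lemma 2.** *Suppose that a finite sum satisfies $\|S-\sum_j\alpha_j(f_{\theta_j}-1)\|_0\le\epsilon$, with $\sum_j|\alpha_j|\le L$ and $L\ge1$. Then for $0<\delta\le c/L$ there are $G_0,G_1$ for which $\chi^2\le C\delta^2(\epsilon+\delta L)^2$.*

*Proof.* Let $G_0$ put mass $\delta\max(\alpha_j,0)$ at $\theta_j$, and let $G_1$ put mass $\delta\max(-\alpha_j,0)$ there. Both put the remaining mass at $\theta_0$.

For $\tau$ near $\tau_0$, the first two $\tau$-derivatives of $q_{\tau,\theta}/q_0$ are bounded by $C(1+|y|)$, uniformly in $\theta$. This bound lies in $L^2(q_0)$ because $\nu_0>1$. Taylor's formula gives
$$
\frac{p_1-p_0}{q_0}=\delta\Big\{S-\sum_j\alpha_j(f_{\theta_j}-1)\Big\}+O(\delta^2L)\quad\text{in }L^2(q_0).
$$
Finally, $f_\theta\ge c$ uniformly in $y$ and $\theta$, so $p_0\ge cq_0$. ∎

We use the two-constants theorem (Ransford, 1995, Section 4.3) in the following form. Let $g$ be holomorphic on a disc or half-plane $\mathcal U$, with $|g|\le B$. Suppose that $|g|\le\epsilon B$ on a compact segment $\mathcal I\subset\mathcal U$ of positive length, where $\epsilon\le1$. Then $|g(z)|\le B\epsilon^{\omega(z)}$. Here $\omega$ is the harmonic measure of $\mathcal I$, a positive harmonic function on $\mathcal U\setminus\mathcal I$.

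**Lemma 3.** *Let the design points be distinct, $\tau=\nu$ and $\theta_0=(0,w_+)$. Suppose that $\|\psi\|_0\le1$ and $|E_0\psi f_\theta|\le\epsilon$ for all $\theta\in\Theta$. If $\epsilon>0$ is small enough, then*
$$
|E_0\psi S|\le C\{\log(1/\epsilon)\}^{-\nu_0}.
$$

*Proof.* We continue the hypothesis analytically from $w\in J$ towards $w=\infty$, where the kernel becomes white noise. Put $\gamma=\nu_0+n/2$, $\lambda=\min_e\lambda_e>0$, and
$$
b=\Big\{1+\frac{|y|^2}{2(\nu_0-1)\sigma_0^2}\Big\}^{-1},\qquad t=1-2b,\qquad \bar y=y/|y|.
$$
Under $q_0$, $b$ has the Beta$(\nu_0,n/2)$ law, and $S$ is $\log b$ plus an affine function of $b$. Let $d=\lfloor c_0\log(1/\epsilon)\rfloor$, where the small constant $c_0$ is chosen in Step 3.

*Step 1: a generating function.* Define
$$
D=1-2t\zeta+\zeta^2,\qquad B=\frac{4\zeta}{(1+\zeta)^2}R^\circ(w),\qquad \kappa=\bar y^\top\{(I+B)^{-1}-I\}\bar y,
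$$
$$
\Phi(\zeta,w)=\det(I+B)^{-1/2}\,D^{-\gamma}\Big\{1+\frac{(1-\zeta)^2(1-b)\kappa}{D}\Big\}^{-\gamma}.
$$
With $V=I+(v/\sigma_0^2)R(w)$, we have $f_\theta=(\det V)^{-1/2}\{b+(1-b)\bar y^\top V^{-1}\bar y\}^{-\gamma}$. If $v=4\sigma_0^2\zeta/(1-\zeta)^2$ with $\zeta\ge0$ small, then $V=\{(1+\zeta)/(1-\zeta)\}^2(I+B)$. Substitution gives
$$
f_\theta=(1+\zeta)^{2\nu_0}(1-\zeta)^n\,\Phi(\zeta,w). \tag{S.1}
$$

Consider the complex domain
$$
\Omega=\big\{(\zeta,w):\ \operatorname{Re}w>0,\ |\zeta|<1,\ 64n|\zeta|e^{-\lambda\operatorname{Re}w}<(1-|\zeta|)^4\big\}.
$$
The roots of $D$ lie on the unit circle, so $|D|\ge(1-|\zeta|)^2$. Also $\|R^\circ(w)\|\le ne^{-\lambda\operatorname{Re}w}$. On $\Omega$ we obtain in turn
$$
\|B\|\le\frac{(1-|\zeta|)^2}{16},\qquad|\kappa|\le\frac{16}{15}\|B\|,\qquad\Big|\frac{(1-\zeta)^2(1-b)\kappa}{D}\Big|\le\frac4{15}.
$$
Hence $\Phi$ is holomorphic on $\Omega$, with the branches equal to one at $\zeta=0$. Uniformly in $y$,
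$$
|\Phi|\le C(1-|\zeta|)^{-2\gamma},\qquad|\Phi-D^{-\gamma}|\le C(1-|\zeta|)^{-2\gamma-4}e^{-\lambda\operatorname{Re}w}. \tag{S.2}
$$
Write
$$
E_0\psi\Phi(\zeta,w)=\sum_{k\ge0}g_k(w)\zeta^k,\qquad D^{-\gamma}=\sum_{k\ge0}C_k^\gamma(t)\zeta^k.
$$
The $g_k$ are holomorphic on $\operatorname{Re}w>0$, and the $C_k^\gamma$ are the Gegenbauer polynomials. In Steps 2 and 3, $k\le d$.

*Step 2: bounds on $g_k$.* Let $a=1/d+C_1e^{-\lambda\operatorname{Re}w/4}$, where $C_1^4/(1+C_1)^3>64n$. Since $a^4/(1+a)^3$ increases with $a$, it exceeds $64ne^{-\lambda\operatorname{Re}w}$. This says that $(\zeta,w)\in\Omega$ for $|\zeta|\le1/(1+a)$. Cauchy's estimate and (S.2) give
$$
|g_k(w)|\le Cd^{2\gamma}\exp\{C_1d\,e^{-\lambda\operatorname{Re}w/4}\}. \tag{S.3}
$$
For real $w\ge\sqrt d$ and large $d$, we may instead use the radius $d/(d+1)$. The second bound in (S.2) then gives
$$
|g_k(w)-E_0\psi C_k^\gamma(t)|\le Cd^{2\gamma+4}e^{-\lambda\sqrt d}. \tag{S.4}
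$$

*Step 3: propagation of smallness.* Fix $\varrho_0>0$ so small that $\{|\zeta|\le2\varrho_0\}\times\{\operatorname{Re}w>0\}\subset\Omega$ and $4\sigma_0^2\varrho_0/(1-\varrho_0)^2\le v_+$. Let $w\in(w_-,w_+]$. By (S.1), $|E_0\psi\Phi|\le C\epsilon$ for $\zeta\in[0,\varrho_0/2]$. The two-constants theorem gives $|E_0\psi\Phi|\le C\epsilon^{2c_1}$ on $|\zeta|=\varrho_0$, for some $c_1>0$. If $c_0\log(1/\varrho_0)\le c_1$, Cauchy's estimate yields
$$
|g_k(w)|\le C\epsilon^{c_1},\qquad w\in(w_-,w_+]. \tag{S.5}
$$

For $\operatorname{Re}z>0$, define
$$
W(z)=w_-+z+\frac8\lambda\log(1+z),\qquad h(z)=g_k(W(z))\exp\Big(-\frac{C_1d}{1+z}\Big).
$$
We have $\operatorname{Re}W(z)>0$ and
$$
e^{-\lambda\operatorname{Re}W(z)/4}\le|1+z|^{-2}\le\operatorname{Re}\frac1{1+z}.
$$
So (S.3) gives $|h|\le Cd^{2\gamma}$ on the half-plane.

Fix $0<z_1<z_2$ with $W(z_2)\le w_+$. By (S.5), $|h|\le C\epsilon^{c_1}$ on $[z_1,z_2]$. Harnack's inequality in the half-plane $\operatorname{Re}z>z_2$ shows that the harmonic measure of this segment is at least $c/x$ at real $x\ge z_2+1$. Hence, for some $c_2>0$ not depending on $c_0$,
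$$
|g_k(W(x))|\le Cd^{2\gamma}\exp\big[\{C_1d-c_2\log(1/\epsilon)\}/x\big]\le Cd^{2\gamma}e^{-d/x},
$$
provided $c_0\le c_2/(C_1+1)$. Take $x=\sqrt d$. Since $W(x)\ge x$, (S.4) gives
$$
\max_{k\le d}|E_0\psi C_k^\gamma(t)|\le Ce^{-c\sqrt d}. \tag{S.6}
$$

*Step 4: polynomial approximation of the score.* Let $\mu=n/2$ and $\varpi(b)=b^{\nu_0-1}(1-b)^{\mu-1}$. The Jacobi polynomials
$$
P_k(b)=\frac1{k!\,\varpi(b)}\,\partial_b^k\{b^{k+\nu_0-1}(1-b)^{k+\mu-1}\}
$$
form an orthogonal basis of $L^2(\varpi)$. For $k\ge1$ they satisfy $\int_0^1P_k^2\varpi\asymp1/k$ and $\sup_{[0,1]}|P_k|\le Ck^C$ (Szegő, 1975, Sections 4.3 and 7.32). Integrating by parts $k$ times gives
$$
\int_0^1P_k(b)\log b\;\varpi(b)\,db=-\frac{\Gamma(\nu_0)\Gamma(k+\mu)}{k\,\Gamma(k+\mu+\nu_0)}=O(k^{-\nu_0-1}).
$$
Let $\Pi$ be the projection of $S$ on the polynomials in $b$ of degree at most $d$. Then
$$
\|S-\Pi\|_0^2\le C\sum_{k>d}k^{-2\nu_0-1}\le Cd^{-2\nu_0},\qquad\sup|\Pi|\le Cd^C.
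$$
The $C_k^\gamma$ are orthogonal for the weight $(1-t^2)^{\gamma-1/2}$, with squared norms of order $(k+1)^{2\gamma-2}$ (Szegő, 1975, Section 4.7). The coefficients of $\Pi$ in this basis are therefore at most $Cd^C$ in modulus. By (S.6),
$$
|E_0\psi S|\le Cd^{-\nu_0}+Cd^Ce^{-c\sqrt d}\le Cd^{-\nu_0}.\qquad∎
$$

**Proof of Theorem 1.** (i) Use the setting of Lemma 3, and let $L=m^{1/4}$. Let $\mathcal C$ be the closure in $L^2(q_0)$ of the finite sums $\sum_j\alpha_j(f_{\theta_j}-1)$ with $\sum_j|\alpha_j|\le L$. Let $S^*$ be the projection of $S$ on this convex set, and put $\varrho=\|S-S^*\|_0$.

If $\varrho>0$, the function $\psi=(S-S^*)/\varrho$ has mean zero, and $S^*$ maximizes $g\mapsto E_0\psi g$ over $\mathcal C$. Thus
$$
E_0\psi S=\varrho+L\sup_\theta|E_0\psi f_\theta|.
$$
It follows that $\sup_\theta|E_0\psi f_\theta|\le\|S\|_0/L$, and Lemma 3 gives $\varrho\le E_0\psi S\le C(\log m)^{-\nu_0}$.

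Apply Lemma 2 with $\epsilon=2C(\log m)^{-\nu_0}$ and $\delta=cm^{-1/2}(\log m)^{\nu_0}$. Since $\delta L=o(\epsilon)$, we have $\chi^2\le1/(2m)$ for small $c$ and large $m$. Lemma 1 completes the proof.

(ii) Put $s_i=2(\nu-1)(\Sigma_i)_{11}$. These numbers lie in a fixed compact subset of $(0,\infty)$. The average density of the $U_i$ is $x^{2\nu-1}H(x)$ for $x>0$, where
$$
H(x)=\frac{2\Gamma(\nu+1/2)}{\sqrt\pi\,\Gamma(\nu)}\cdot\frac1m\sum_{i=1}^ms_i^\nu(1+s_ix^2)^{-\nu-1/2}.
$$
Uniformly over (2.3), $H$ is even and bounded, $H(0)\ge c$, and $|H(x)-H(0)|\le Cx^2$. Shifting the contour within a strip of analyticity gives $|\hat H(\xi)|\le Ce^{-c|\xi|}$.

We have $EZ(t)=mH(0)t^{2\nu}\{1+O(t^2)\}/(2\nu)$ and $\operatorname{Var}Z(t)\le EZ(t)$. Hence $\tilde\nu-\nu=o_p(1)$.

A change of variables gives
$$
d^{2\nu}ET(\alpha)=\int_0^\infty s^{2(\nu-\alpha)}\varphi(s)H(s/d)\,ds. \tag{S.7}
$$
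At $\alpha=\nu$, Parseval's identity and the support of $\hat\varphi$ bound the right side by $Cde^{-cd}$. This is $O(m^{-1})$ when $A$ is large. For $j=0,1,2$ and $\alpha\in[\nu_-,\nu_+]$,
$$
\operatorname{Var}T^{(j)}(\alpha)\le\frac{C}{md^{2\nu}}\int_0^\infty s^{1+2\nu-4\alpha}\varphi(s)^2|\log s|^{2j}\,ds\le\frac C{md^{2\nu}}.
$$
Put $e_m=m^{-1/2}d^\nu$. The supremum of $|T'-ET'|$ is at most its value at $\nu_-$ plus the integral of $|T''-ET''|$. Therefore
$$
d^{2\nu}T(\nu)=O_p(e_m),\qquad d^{2\nu}\sup_\alpha|T'(\alpha)-ET'(\alpha)|=O_p(e_m).
$$
For $|\alpha-\nu|\le2\epsilon_0$, differentiating (S.7) gives
$$
d^{2\nu}ET'(\alpha)=-2H(0)\int_0^\infty s^{2(\nu-\alpha)}\varphi(s)\log s\,ds+O(d^{-2})\le-H(0)+O(d^{-2}).
$$
With probability tending to one, $d^{2\nu}T'\le-H(0)/2$ on this range and $|\tilde\nu-\nu|\le\epsilon_0$. On that event, $|\hat\nu-\nu|\le2\epsilon_0$ and $|T(\hat\nu)|\le|T(\nu)|$. The mean value theorem gives
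$$
|\hat\nu-\nu|\le4d^{2\nu}|T(\nu)|/H(0)=O_p(e_m).\qquad∎
$$

Theorem 2 uses priors with matching moments, a method found in Lepski et al. (1999) and Cai and Low (2011). The next lemma shows that moments can be matched in every degree below the order of the design.

Let $\Lambda_k$ be the set of sums of fewer than $k$ of the $\lambda_e$. Let $\Delta_k$ be the smaller of one and the least gap between distinct elements of $\Lambda_k$. Write $\langle\cdot\rangle$ for the uniform average over $(u,w)\in[0,1]\times J$.

**Lemma 4.** *Let the design have order at least $k\ge2$. Put $L_k=C^k(Ck^N/\Delta_k)^{k^N}$, with $C$ large and independent of $k$. For $0<\epsilon\le1/L_k$ there is a function $h$ with $|h|\le1$ such that*
$$
\big\langle(1+h)\,P(uR(w))\big\rangle=\big\langle P(\epsilon I+uR(w))\big\rangle \tag{S.8}
$$
*for every polynomial $P$ of degree less than $k$ in the matrix entries.*

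*Proof.* By the definition of order, all representations of $\lambda\in\Lambda_k$ with fewer than $k$ terms have the same number of terms, say $\ell(\lambda)$.

Let $P$ be a monomial of degree $j<k$, and let $\lambda$ be the sum of the $\lambda_e$ over its off-diagonal factors. There are $\ell(\lambda)$ such factors, so
$$
P(uR(w))=u^je^{-w\lambda},\qquad P(\epsilon I+uR(w))=(u+\epsilon)^{j-\ell(\lambda)}u^{\ell(\lambda)}e^{-w\lambda}.
$$
It therefore suffices to arrange that, for $\lambda\in\Lambda_k$ and $\ell(\lambda)\le j<k$,
$$
\langle h\,u^je^{-w\lambda}\rangle=D_{j\lambda}:=\big\langle\{(u+\epsilon)^{j-\ell(\lambda)}u^{\ell(\lambda)}-u^j\}e^{-w\lambda}\big\rangle. \tag{S.9}
$$
Note that $|D_{j\lambda}|\le2^k\epsilon$. We solve (S.9) with two biorthogonal systems.

Let $\mathcal L_l$ be the orthonormal Legendre polynomials on $[0,1]$, and let $\mathcal L_{lj}$ be the coefficient of $u^j$ in $\mathcal L_l$. Put $a_j=\sum_{l<k}\mathcal L_{lj}\mathcal L_l$. Then $\int_0^1a_j(u)u^i\,du=\mathbf 1\{i=j\}$ for $i,j<k$. Since $|\mathcal L_l|\le\sqrt{2l+1}$ and $|\mathcal L_{lj}|\le8^l\sqrt{2l+1}$, we have $|a_j|\le C^k$.

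Next let $M=|\Lambda_k|\le k^N$. Divide $J$ into consecutive intervals $J_0,\dots,J_{M-1}$ of length $s=|J|/M$. With $z_\lambda=e^{-s\lambda}$, define
$$
\sum_{i<M}\pi_{\lambda i}z^i=\prod_{\mu\in\Lambda_k\setminus\{\lambda\}}\frac{z-z_\mu}{z_\lambda-z_\mu},\qquad b_\lambda(w)=\frac{|J|\,\pi_{\lambda i}}{\int_{J_0}e^{-w'\lambda}\,dw'}\quad\text{for }w\in J_i.
$$
Because $\int_{J_i}e^{-w\mu}dw=z_\mu^i\int_{J_0}e^{-w\mu}dw$, we have $\langle b_\lambda e^{-w\mu}\rangle=\mathbf 1\{\lambda=\mu\}$ for $\lambda,\mu\in\Lambda_k$.

All elements of $\Lambda_k$ are at most $Ck$. Thus $|z_\lambda-z_\mu|\ge s\Delta_ke^{-Csk}$ for $\lambda\ne\mu$, and $\int_{J_0}e^{-w\lambda}dw\ge se^{-Ck}$. It follows that $|b_\lambda|\le C^k(CM/\Delta_k)^M$.

The function
$$
h(u,w)=\sum_{\lambda\in\Lambda_k}\ \sum_{\ell(\lambda)\le j<k}D_{j\lambda}\,a_j(u)\,b_\lambda(w)
$$
satisfies (S.9) and $|h|\le\epsilon L_k\le1$. ∎

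**Proof of Theorem 2.** With $\nu$ known, eTPR data are obtained from GPR data by multiplying by independent factors $\sqrt{r_i}$ of known law. This cannot increase $\chi^2$, so it suffices to bound $\chi^2$ for GPR. Rescale so that $\sigma_0^2=1$.

(i) Take $\epsilon$ and $h$ as in Lemma 4. The choice $P=1$ in (S.8) shows that $1+h$ is a probability density with respect to the uniform law. Let $0<\eta\le\min\{v_+,1/(16n+16)\}$, set $v=\eta u$, and compare the following hypotheses.

- Under $p_0$, $\sigma^2=1$ and $(u,w)$ has density $1+h$.
- Under $p_1$, $\sigma^2=1+\eta\epsilon$ and $(u,w)$ is uniform.

In both cases $\Sigma=I+B$, with $B$ positive semidefinite and $\|B\|\le(n+1)\eta\le1/16$. By (S.8), the two laws of $B$ have the same moments of every degree less than $k$.

Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density. For complex $z$ with $\|zB\|\le1/8$, the function
$$
\frac{\phi_{I+zB}(y)}{\phi_I(y)}=\det(I+zB)^{-1/2}\exp\big[-\tfrac12y^\top\{(I+zB)^{-1}-I\}y\big]
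$$
is holomorphic in $z$ and bounded by $Ce^{|y|^2/14}$. Its coefficient of $z^j$ is a homogeneous polynomial of degree $j$ in $B$. The terms with $j<k$ therefore cancel in $p_1-p_0$. Cauchy's estimate for the remaining terms gives
$$
|p_1-p_0|\le C\{8(n+1)\eta\}^ke^{|y|^2/14}\phi_I.
$$
Since $B$ is positive semidefinite and bounded, $p_0\ge c\phi_I$. Hence $\chi^2\le C\{8(n+1)\eta\}^{2k}$, with $C$ independent of $k$.

Take $\eta=cm^{-1/(2k)}$, with $c$ small and independent of $k$. By Lemma 1, (2.8) holds whenever
$$
0<\delta_m\le c\,m^{-1/(2k)}/L_k. \tag{S.10}
$$
This proves (i).

(ii) For nonzero $\kappa\in\mathbb Z^N$, put $Q_\kappa(X)=\sum_e\kappa_e\lambda_e$. For $e=\{j,l\}$ we have $\partial^2Q_\kappa/\partial x_{j1}\partial x_{l1}=-\kappa_e$. So the constant Hessian of $Q_\kappa$ has an eigenvalue of modulus at least one. On each line parallel to the corresponding eigenvector, the set $\{|Q_\kappa|\le t\}$ has length at most $4\sqrt t$. Within a fixed ball, its volume is therefore at most $C\sqrt t$.

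Take $t=|\kappa|_\infty^{-2N-2}$. These volumes are summable over $\kappa$, and each zero set is null. By the Borel–Cantelli lemma, almost every $X$ has a constant $c>0$ such that
$$
|Q_\kappa(X)|\ge c|\kappa|_\infty^{-2N-2}\qquad\text{for all }\kappa\ne0.
$$
Such a design has infinite order and satisfies $\Delta_k\ge ck^{-2N-2}$. Thus $\log L_k\le Ck^N\log k$. The claim follows from (S.10) with $k=\lceil(\log m/\log\log m)^{1/(N+1)}\rceil$. ∎

The estimator (2.7) requires quadratic functions of $\Sigma_i$, although $y_i$ need not have fourth moments. We obtain them by extrapolating fractional moments.

**Lemma 5.** *Suppose that the design contains the points (2.5). For every linear or quadratic form $P$ in seven variables, there is an estimator of $m^{-1}\sum_iP(c_{i0},\dots,c_{i5},\tilde a_i)$ whose error is $O_p(m^{-1/2+\epsilon})$ for every $\epsilon>0$.*

*Proof.* Restrict $y_i$ and $\Sigma_i$ to the six points.

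*Step 1: projections.* Fix a nonzero $t\in\mathbb R^6$, and let $M_t(z)=m^{-1}\sum_i(t^\top\Sigma_it)^z$. For $0\le z\le1/2$,
$$
E|t^\top y_i|^{2z}=(t^\top\Sigma_it)^zg(\nu,z),\qquad g(\nu,z)=\frac{(2\nu-2)^z\,\Gamma(\nu-z)\Gamma(z+1/2)}{\Gamma(\nu)\Gamma(1/2)}.
$$
The variances of these variables are bounded, since $Er_i=1$. Estimate $M_t(z)$ by $m^{-1}\sum_i|t^\top y_i|^{2z}/g(\hat\nu,z)$ at the nodes $z_l=l/(2L)$, $0\le l\le L$, where $L=\lceil\log m/\log\log m\rceil$. By Theorem 1(ii), the largest error is $O_p\{Lm^{-1/2}(\log m)^{\nu_+}\}$.

Evaluate the Lagrange interpolant of these estimates at $z=1$ and $z=2$. At either point, the absolute values of the Lagrange weights sum to at most
$$
\sum_{l=0}^L\frac{(4L)^L}{l!(L-l)!}\le(8e)^L=m^{o(1)}.
$$
Since $|M_t^{(L+1)}|\le C^{L+1}$ on $[0,2]$, the interpolation remainder is at most $(2C)^{L+1}/(L+1)!=m^{-1+o(1)}$. Thus $M_t(1)$ and $M_t(2)$ are estimated with the required accuracy.

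*Step 2: linear independence.* We have $t^\top\Sigma_it=\sum_{k=0}^5c_{ik}h_k(t)+\tilde a_i\ell(t)^2$, where
$$
h_k(t)=\sum_{|j-l|=k}t_jt_l,\qquad\ell(t)=\sum_j(s_0+j)t_j.
$$
We show that the 28 quadratic monomials in $h_0,\dots,h_5,\ell^2$ are linearly independent functions of $t$. The seven forms themselves are then also independent. Inverting the evaluation matrices at finitely many fixed $t$ expresses each required average linearly in the $M_t(1)$ or the $M_t(2)$, which proves the lemma.

Suppose that $Q_2(h)+Q_1(h)\ell^2+Q_0\ell^4\equiv0$, with $Q_j$ homogeneous of degree $j$. Parametrize $t$ by
$$
G(z)=\sum_{j=0}^5t_jz^j=\kappa\prod_{i=1}^5\{(\tfrac12-u_i)+(\tfrac12+u_i)z\}.
$$
This covers the open set of quintics with five distinct real roots different from one. The $h_k$ are determined by
$$
G(z)G(1/z)=\kappa^2\prod_{i=1}^5\{\tfrac12+2u_i^2+(\tfrac14-u_i^2)(z+1/z)\},
$$
so they are even in each $u_i$. Also $\ell=s_0G(1)+G'(1)=\kappa(s_0+\frac52+\sum_iu_i)$.

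The part of the identity that is odd in each of $u_1,\dots,u_4$ is $24Q_0\kappa^4u_1u_2u_3u_4$, so $Q_0=0$. The part that is odd in both $u_1$ and $u_2$ is then $2Q_1(h)\kappa^2u_1u_2$. Hence $Q_1(h(t))\equiv0$, and so $Q_2(h(t))\equiv0$. The Jacobian of $t\mapsto h(t)$ at $(1,0,\dots,0)$ is $2I$, so its image contains an open set. Therefore $Q_1=Q_2=0$. ∎

**Proof of Theorem 3.** (i) Let $x_1=x_2$. Given $r_i$, the difference $y_{i1}-y_{i2}$ is $N(0,2\sigma^2r_i)$. The variables $\log\{(y_{i1}-y_{i2})^2\}$ are therefore i.i.d., with bounded fourth moments. Up to known additive constants, their mean is $\log\{\sigma^2(\nu-1)\}-(\log\Gamma)'(\nu)$ and their variance is $(\log\Gamma)''(\nu)$. Since $(\log\Gamma)'''<0$, the method of moments has error $O_p(m^{-1/2})$. Optimality follows from Lemmas 1 and 2 with the empty sum.

(ii) Let $e_m$ be the largest of the errors of $\hat c_0,\hat c_5,\hat Q$. If $\hat c_5\ge m^{-1/4}$, then (2.6) gives
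$$
|\hat\sigma^2-\sigma^2|=|\hat Q-\sigma^2\hat c_5|/\hat c_5\le Cm^{1/4}e_m.
$$
Otherwise, note that $v_i\le Cc_{i5}$ because $w_{iq}\le w_+$. Then
$$
|\hat\sigma^2-\sigma^2|\le e_m+m^{-1}\sum_iv_i\le C(e_m+m^{-1/4}).
$$
Lemma 5 gives the claim in both cases.

(iii) The real field with exponentiation is o-minimal (Wilkie, 1996). We use two consequences (van den Dries, 1998, Chapters 3 and 4).

- A definable subset of $\mathbb R^a$ has dimension less than $a$ exactly when it has empty interior, and it is then Lebesgue null.
- The union of a definable family of sets of dimension at most $f$, indexed by $\mathbb R^D$, has dimension at most $D+f$.

*Step 1: a rank bound.* Let $D=4p+2$. Extend (2.2) to all real $\beta$, and for $(\beta,\beta')\in\mathbb R^D$ put $M=I+K(\beta)-K(\beta')$. Since $n\ge(D+1)(D+2)$, we can choose $D+1$ disjoint blocks of $D+2$ indices.

Fix $(\beta,\beta')$. When the points of a block coincide, the corresponding principal submatrix of $M$ is the identity plus a multiple of $\mathbf 1\mathbf 1^\top$, so its rank is at least $D+1$. Some minor of size $D+1$ is therefore a nonzero analytic function of the points of that block. Its zero set has codimension at least one. The blocks are disjoint, so $\{X:\operatorname{rank}M\le D\}$ has dimension at most $np-D-1$.

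The union of these sets over $(\beta,\beta')$ is null. Fix $X$ outside this union. Every $\ker M$ then has dimension at most $n-D-1$, and so
$$
\bigcup_{(\beta,\beta')\in\mathbb R^D}\ker M\ \text{ is a null subset of }\mathbb R^n. \tag{S.11}
$$

*Step 2: identifiability.* For a probability measure $G$ on $\mathcal B$, let $P_{\nu,\sigma^2,G}$ be the law of one curve with $\beta\sim G$. Suppose that $P_{\nu,\sigma^2,G}=P_{\nu',\sigma'^2,G'}$. The tail exponent of one coordinate gives $\nu=\nu'$.

For $t\ne0$, $\log\{(t^\top y)^2\}$ is the sum of $\log(t^\top\Sigma t)$ and an independent variable. The characteristic function of the latter is $s\mapsto g(\nu,\mathrm is)$, with $g$ as in Lemma 5, and it never vanishes. So $t^\top\Sigma t$ has the same law under both parameter values.

In particular, the maximum $H(t)$ of $t^\top\Sigma t$ over the support is the same for both. The function $H$ is convex, and hence differentiable almost everywhere. At a point of differentiability, every maximizer satisfies $2\Sigma t=\nabla H(t)$. Thus for almost every $t$ there are $\beta,\beta'$ with
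$$
\{(\sigma^2-\sigma'^2)I+K(\beta)-K(\beta')\}t=0.
$$
If $\sigma^2\ne\sigma'^2$, divide by their difference and absorb it into the coefficients $v$ and $a_q$. This contradicts (S.11).

*Step 3: consistency.* Choose continuous functions $\phi_j$, $j\ge1$, that are bounded by one and separate probability measures on $\mathbb R^n$. Put
$$
\varrho(P,Q)=\sum_j2^{-j}\Big|\int\phi_j\,d(P-Q)\Big|.
$$
Let $\hat P$ be the empirical law of the $y_i$, and $G_m$ that of the $\beta_i$. Then $E\varrho(\hat P,P_{\nu,\sigma^2,G_m})\le m^{-1/2}$.

Choose a triple from a countable dense set that minimizes the distance to $\hat P$ within $1/m$. Its law is within $O_p(m^{-1/2})$ of $P_{\nu,\sigma^2,G_m}$. The triples form a compact set when $G$ has the weak topology, and their laws depend continuously on them. By Step 2, for each $\epsilon>0$ the distance $\varrho$ is bounded away from zero over pairs with $|\sigma^2-\sigma'^2|\ge\epsilon$. The variance component of the chosen triple is therefore uniformly consistent. ∎

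The last proof is a zero-information argument of the kind used by Chamberlain (2010). It rests on a completeness property of a curved family. Complete curved families occur in a different setting in Messig and Strawderman (1993).

**Proof of Theorem 4.** Fix an interior point $\theta_0=(v_0,w_0)$ of $\Theta$, and put $\Sigma_0=\sigma_0^2I+v_0R(w_0)$. We show that, for either choice of $\tau$, the score $S$ lies in the closed span of $\{f_\theta-1:\theta\in\Theta\}$. It suffices to show that $E_0\psi S=0$ whenever $\psi\in L^2(q_0)$ is orthogonal to every $f_\theta$.

Let $F(\Sigma)$ be the expectation of $\psi$ under (2.1) with DF $\nu_0$ and matrix $\Sigma$. Near any positive definite matrix, the ratio of this density to $q_0$ extends holomorphically in $\Sigma$, with a bound that is uniform in $y$. So $F$ is real analytic on the positive definite cone.

The function $F(\sigma_0^2I+vR(w))$ vanishes on $\Theta$, and hence for all $v\ge0$ and $w>0$. Let $F_j$ be the homogeneous term of degree $j$ in the Taylor series of $F$ at $\sigma_0^2I$. Then $F_j(R(w))=0$ for all $w>0$.

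Grouping monomials by their number of off-diagonal factors gives
$$
F_j(sI+vR^\circ(w))=\sum_{\ell=0}^js^{j-\ell}v^\ell e_{j\ell}(w).
$$
Here $e_{j\ell}$ is a linear combination of functions $e^{-w\lambda}$, in which $\lambda$ is a sum of exactly $\ell$ of the $\lambda_e$. Since the order is infinite, different values of $\ell$ have disjoint sets of exponents. Distinct exponentials are linearly independent and $\sum_\ell e_{j\ell}\equiv0$, so every $e_{j\ell}$ vanishes.

By analytic continuation, $F$ vanishes on all positive definite matrices in the plane spanned by $I$ and $R^\circ(w_0)$. Differentiating $F(\Sigma_0+sI)$ at $s=0$ shows that $\psi$ is orthogonal to the score for $\sigma^2$.

Next put $b=\{1+y^\top\Sigma_0^{-1}y/(2\nu_0-2)\}^{-1}$. For $s>0$,
$$
0=F(s\Sigma_0)=s^{\nu_0}E_0\big[\psi\,\{1+(s-1)b\}^{-\nu_0-n/2}\big].
$$
Expanding at $s=1$ shows that $\psi$ is orthogonal to all polynomials in the bounded variable $b$. It is therefore orthogonal to every square integrable function of $b$, including the score for $\nu$.

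Thus, for every $\epsilon>0$, the hypothesis of Lemma 2 holds with some finite $L$. For any fixed $C_0$, the choice $\delta=C_0m^{-1/2}$ gives
$$
m\chi^2\le CC_0^2\{\epsilon+o(1)\}^2.
$$
This is at most $1/2$ for small $\epsilon$ and large $m$, and Lemma 1 completes the proof. ∎
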